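# When Can Variational Bayes Learn a Power Law? A Sharp Threshold for Finite-Dimensional BFRY Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-dimensional BFRY priors were introduced so that power law mixtures could be fitted by variational Bayes. We determine when such a fit recovers the power law exponent. For $N$ observations from a Gaussian mixture in $\mathbb R^d$ with bandwidth $\sigma$ and exponent $\alpha_0$, the answer is governed by $\lambda=N^{\alpha_0}(\sigma^2\log N)^{d/2}$. If $\lambda\to0$, the variational estimate is consistent. If $\lambda\to\infty$, which includes every fixed bandwidth, the estimate converges to the smallest value it is allowed to take, although the exact posterior is consistent. Collapsed variational Bayes has the same threshold. The standard stick-breaking alternative fails on both sides of it: even with perfectly separated clusters, its limiting objective is maximized below $\min(\alpha_0,0.395)$. Finally, for polynomially small bandwidths, we show how to recover the exponent from the fitted cluster masses.

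## 1 Introduction

Priors derived from the stable process, such as the Pitman–Yor process [1], are used because their number of clusters grows like $N^\alpha$. The exponent $\alpha$ is what distinguishes them from the Dirichlet process. For large datasets these models are fitted by variational Bayes (VB) or collapsed variational Bayes (CVB), usually in the stick-breaking representation [2, 3, 4]. Lee, James and Choi [5] proposed an alternative with $K$ i.i.d. BFRY jumps, and estimated $\alpha$ by optimizing the evidence lower bound. Their construction was generalized in [6, 7], where the theory concerns the error made in replacing the infinite prior by a finite one.

That theory does not say whether the variational fit learns the power law, and the evidence in [5] is mixed. On data with exponent $0.7$, CVB returned $0.70$ and VB returned $0.46$. We answer the question for Gaussian location mixtures. The quantity $\lambda$ is, up to a constant, the expected number of other clusters within distance $\sigma\sqrt{\log N}$ of a typical cluster. If $\alpha$ is searched over $[\alpha_-,\alpha_+]$, the limits are as follows.

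| Method | $\lambda\to0$ | $\lambda\to\infty$ |
|---|---|---|
| Exact posterior (Proposition 2) | $\alpha_0$ | $\alpha_0$ |
| BFRY, VB or CVB (Theorem 1) | $\alpha_0$ | $\alpha_-$ |
| Stick-breaking, VB or CVB (Theorem 2) | $\max(\alpha_-,\alpha_*)$ | $\alpha_-$ |

Here $\alpha_->0$ may be arbitrarily small, and $\alpha_*<\min(\alpha_0,0.395)$ solves an explicit equation. The last row assumes a polynomially small bandwidth. Thus i.i.d. jumps have a provable statistical advantage over stick-breaking, but they learn the exponent only while clusters are isolated. With a fixed kernel, more data drive the estimate away from any power law.

When cluster labels are observed, Franssen and van der Vaart [8] proved asymptotic normality of exact Bayes estimators of $\alpha$. Variational parameter estimates can be biased [9], and [10, 11] give general theory for parametric models. Like [10], we study the objective after optimizing out the variational factors. The closest structural results are [12, 13], which show that VB empties the superfluous components of a finite mixture, and [14], on the sparsity of nonparametric maximum likelihood. In our setting the number of true clusters grows polynomially. Each fitted cluster costs order $\log N$ in the objective, while a typical true cluster carries only order one of information about $\alpha$. Leading-order expansions of the objective are therefore insufficient, and we analyze the maximizer itself.

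## 2 Background

### 2.1 Power law mixtures

Let $H=\mathcal N(0,I_d)$, let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$, and write $f_G=\phi_\sigma*G$. Fix probabilities $p_1\ge p_2\ge\cdots$ with $p_j\sim c_0j^{-1/\alpha_0}$. The data are

$$X_n=\omega_{Z_n}+\sigma\varepsilon_n,\qquad n=1,\dots,N,$$

where $\omega_j,\varepsilon_n\sim H$ and $Z_n\sim(p_j)$ are all independent. The weights of a Pitman–Yor or normalized stable process almost surely have this form [1].

We assume $0<\alpha_-<\alpha_0<\alpha_+<1$. The bandwidth $\sigma=\sigma_N$ is known, and is either constant or tends to zero. For some $\delta\in(0,\alpha_0/d]$, as small as desired,

$$N^{\alpha_0+\delta}\le K\le N^{1/\delta},\qquad \sigma\ge N^{-1/\delta}.$$

We call the kernel *narrow* if $\sigma\le N^{-\delta}$. Put

$$\ell=\log N,\qquad h=\sigma\sqrt\ell,\qquad \lambda=N^{\alpha_0}h^d.$$

If $\lambda\to0$, the kernel is eventually narrow. The letters $c,C$ denote positive constants independent of $N$ and of $\alpha\in[\alpha_-,\alpha_+]$. We write $(a)_m=\Gamma(a+m)/\Gamma(a)$ and $\psi=\Gamma'/\Gamma$. "With high probability" means with probability tending to one.

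Let $n_j=\#\{n:Z_n=j\}$, and let $k_0$ be the number of nonempty true clusters. Karlin's theorem [15, 16] states that, almost surely, $k_0/N^{\alpha_0}$ has a finite positive limit and

$$\frac{\#\{j:n_j\ge i\}}{k_0}\to Q_i:=\frac{(1-\alpha_0)_{i-1}}{(i-1)!},\qquad i\ge1. \tag{1}$$

Jensen's inequality gives the first bound below, and the second follows from it for every $p$:

$$\mathbb E\sum_j\min(n_j,y)\le Cy(N/y)^{\alpha_0},\qquad \sum_{j:n_j>0}(1+\log n_j)^p=O_P(k_0). \tag{2}$$

We always work on the high probability event that $k_0\asymp N^{\alpha_0}$ and, for all $n$, $|X_n|\le C\sqrt\ell$ and $|X_n-\omega_{Z_n}|\le Ch$.

### 2.2 BFRY and stick-breaking priors

The BFRY mixture [5] has atoms $V_k\sim H$ and weights proportional to i.i.d. variables $S_1,\dots,S_K$ with density

$$g_\alpha(s)=\frac{\alpha}{\Gamma(1-\alpha)}s^{-1-\alpha}(1-e^{-s}).$$

The scale parameter of [5] cancels on normalization. As in [5, 17], introduce $U\mid S\sim\mathrm{Gamma}(N,\sum_kS_k)$. For $u>0$ put $\tau=\alpha\log(1+1/u)$ and $F(m)=\mathbb E[(uS_1)^me^{-uS_1}]$. Writing $1-e^{-s}=s\int_0^1e^{-ts}dt$ and substituting $u+t=ue^{y/\alpha}$ gives

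$$F(m)=F(0)\,(1-\alpha)_m\,e^{-\pi(m)},\qquad F(0)=\frac{1-e^{-\tau}}{(1-e^{-\tau/\alpha})^\alpha},\qquad e^{-\pi(m)}=\frac{\int_0^\tau e^{(1-m/\alpha)y}dy}{e^\tau-1}. \tag{3}$$

Since $e^{-\pi}$ is a Laplace transform, $\pi$ is concave and increasing, with $\pi(0)=0$. Moreover,

$$\pi'\le\tau/\alpha,\qquad \pi(m)\le\tau+\log(1+m)+C,\qquad ce^{-\tau}\le1-F(0)\le e^{-\tau}. \tag{4}$$

The lower bound uses $\Pr(uS_1\ge1)\ge c\min(1,u^\alpha)$. For $m>\alpha$,

$$\log(1-\alpha)_m-\pi(m)=\log\frac{\alpha\Gamma(m-\alpha)}{\Gamma(1-\alpha)}-\log(e^\tau-1)+\log\big(1-e^{-(m/\alpha-1)\tau}\big). \tag{5}$$

The stick-breaking prior has a fixed $\theta>0$ and independent stick proportions $\mathrm{Beta}(1-\alpha,\theta+k\alpha)$. Put $b_k=\theta+(k-1)\alpha$ and $m_{\ge k}=\sum_{i\ge k}m_i$. For $\sum_{k\le K}m_k=N$, the product of beta integrals telescopes, and the weights $w_k$ satisfy

$$\mathbb E\prod_kw_k^{m_k}=\frac1{(\theta)_N}\prod_k\frac{(1-\alpha)_{m_k}}{1+m_{\ge k}/b_k}. \tag{6}$$

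### 2.3 Variational objectives

An *assignment* is an $N\times K$ matrix $r$ whose rows are the probability vectors $r_{nk}=q(z_n=k)$. Its columns are the fitted clusters, with masses $m_k=\sum_nr_{nk}$. For VB put $M_k=m_k$. For CVB let $M_k=\#\{n:z_n=k\}$, with the labels drawn independently from the rows of $r$. We write $\mathbb E_r$ for the expectation over $M$.

After the other factors are optimized, all four objectives take the following form, up to additive constants:

$$\mathcal L(\alpha,\tau,r)=W+\sum_k\log Z(r_{\cdot k})-\sum_{n,k}r_{nk}\log r_{nk},\qquad W=\mathbb E_r\Big[\sum_k\log(1-\alpha)_{M_k}-B(M)\Big]. \tag{7}$$

Here $Z(\rho)=\int\prod_n\phi_\sigma(X_n-v)^{\rho_n}H(dv)$, and

$$B(m)=\sum_k\pi(m_k)-K\log F(0)\quad\text{(BFRY)},\qquad B(m)=\sum_k\log\Big(1+\frac{m_{\ge k}}{b_k}\Big)\quad\text{(stick-breaking)}.$$

For stick-breaking this follows from (6), and there is no $\tau$. For BFRY-VB, let $q(U)$ have mean $u$. The optimal $q(U)$ is a gamma law and contributes $N\log u$ plus a constant. The optimal $q(s_k)$ is proportional to $s_k^{m_k}e^{-us_k}g_\alpha(s_k)$. Together they give $\sum_k\log F(m_k)$. For BFRY-CVB, the joint density of the labels and $\log U$ is $\prod_kF(M_k)/\Gamma(N)$, and $\log U$ is estimated by a point.

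The implementations in [5] further approximate these objectives by point masses for the jumps or by Taylor expansions. We study the objectives themselves. Throughout, $(\hat\alpha,\hat\tau,\hat r)$ is any global maximizer of (7).

## 3 Main Contributions

### 3.1 A motivating example

Suppose that $r$ is the true partition, with clusters in decreasing order of size. By (1), the total size of the $(1-t)k_0$ smallest clusters, divided by $k_0$, tends to $T(t)=\sum_i(Q_i-t)_+$. Differentiating (5) and (6) in $\alpha$ and dividing by $k_0$ leads to two limiting scores:

$$D_{\rm B}(\alpha)=\frac1\alpha-\sum_{i\ge1}\frac{Q_{i+1}}{i-\alpha},\qquad D_{\rm S}(\alpha)=\frac1\alpha\int_0^1\frac{T(t)}{\alpha t+T(t)}dt-\sum_{i\ge1}\frac{Q_i}{i-\alpha}.$$

They differ because the stick-breaking objective evaluates one ordering of the clusters, and the probability of that ordering depends on $\alpha$.

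**Lemma 1.** *Both scores are strictly decreasing on $(0,1)$. The zero of $D_{\rm B}$ is $\alpha_0$. The score $D_{\rm S}$ has a unique zero $\alpha_*$, and $0<\alpha_*<\min(\alpha_0,0.395)$.*

*Proof.* Monotonicity holds term by term. Since $Q_{i+1}/(i-\alpha_0)=(Q_i-Q_{i+1})/\alpha_0$, we have $D_{\rm B}(\alpha_0)=0$. Also $D_{\rm S}<D_{\rm B}$ and $D_{\rm S}(0+)=\infty$, so $0<\alpha_*<\alpha_0$.

For the remaining bound, add the terms $y_i=(Q_i-t)_+$ of $T$ one at a time. The terms before $y_i$ sum to at least $(i-1)y_i$. Rescaling $t$ by $Q_i$ in the $i$th increment gives

$$D_{\rm S}(\alpha)\le\sum_iQ_i\Big(I_i-\frac1{i-\alpha}\Big),\qquad I_i=\int_0^1\frac{t(1-t)\,dt}{\{\alpha t+(i-1)(1-t)\}\{\alpha t+i(1-t)\}}.$$

Let

$$I=\int_0^1\frac{t\,dt}{\alpha t+1-t}=\frac{\log(1/\alpha)}{(1-\alpha)^2}-\frac1{1-\alpha}.$$

Then $I_1=1/\alpha-I$, and $I_i\le I/i$ for $i\ge2$. The equation $\alpha\log(1/\alpha)=(1-\alpha)^2$ has a root in $(0.394,0.395)$. At this root $I=1/\alpha-1/(1-\alpha)<1$. The first summand vanishes and the others are negative, so $D_{\rm S}<0$ there. $\square$

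For $\alpha_0=0.7$, numerical evaluation gives $\alpha_*\approx0.34$. The main work is to replace the true partition by the maximizer $\hat r$.

### 3.2 The structure of the variational solution

Gaussian integration shows that a column $\rho$ of mass $m$ has

$$\log Z(\rho)=\max_\mu\Big\{\sum_n\rho_n\log\phi_\sigma(X_n-\mu)-\frac{|\mu|^2}2\Big\}-\frac d2\log\Big(1+\frac m{\sigma^2}\Big). \tag{8}$$

The maximum is attained at the *location* $\mu=\sum_n\rho_nX_n/(m+\sigma^2)$. Hence

$$\mathcal L=\max_\mu\Big\{\mathrm{Fit}(r,\mu)-\sum_k\frac{|\mu_k|^2}2\Big\}-\sum_kP_k-B_0-N,\qquad \mathrm{Fit}=\sum_{n,k}r_{nk}\log\frac{m_k\phi_\sigma(X_n-\mu_k)}{r_{nk}}.$$

To define the penalties $P_k$ and $B_0$, put

$$\gamma_k=\mathbb E_r\log(1-\alpha)_{M_k}-m_k\log m_k+m_k,\qquad O_k=\tfrac d2\log(1+m_k/\sigma^2)-\gamma_k.$$

For BFRY, $P_k=O_k+\mathbb E_r\pi(M_k)$ and $B_0=-K\log F(0)$. For stick-breaking, $P_k=O_k$ and $B_0=\mathbb E_rB(M)$. In both cases $B_0\ge0$, and empty columns have $P_k=0$.

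The following facts, together with Lemma 2 and Proposition 1, are proved in the supplementary material.

**(F1)** If $\tau\le C\ell$, then $-C\le P_k\le C\ell$. If $m_k\ge\ell^{-5}$, then $O_k\ge d\log(1/\sigma)-C\log\ell$. If $m_k\le A$, then $O_k\le d\log(1/\sigma)+C_A$. Always $\mathbb E_r\log(1+M_k)\ge\log(1+m_k)-\min(m_k,1)$.

**(F2)** Merge several columns into the one with the smallest label, and give it location $\nu$. Then $\mathbb E_rB(M)$ does not increase. Fit falls by at most $\sum_km_k|\nu-\bar x_k|^2/(2\sigma^2)$, where the sum is over those columns and $\bar x_k=\sum_nr_{nk}X_n/m_k$.

**(F3)** Consider a set of columns with row sums $a_n$ and total mass $m$, and put $\Phi(G)=\sum_na_n\log\{mf_G(X_n)/a_n\}$. Their contribution to Fit is at most $\Phi(\sum_km_k\delta_{\mu_k}/m)$. Conversely, any $G$ with $q$ atoms yields $q$ columns, located at those atoms, with the same row sums and contribution at least $\Phi(G)$.

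**Lemma 2.** *(Compression) Let $\mathcal S$ be a set of columns supported on at most $n$ data points. Suppose each of these points is within $R\sigma$ of one of $t\le n$ data points, where $R\ge1$. There is an integer $q\le Ct(R^2+\log2n)^d$ with the following properties.*

*(i) If $|\mathcal S|\ge q$, these columns can be replaced by at most $q$ columns, with locations of norm at most $C\sqrt\ell$, while Fit falls by at most $1$.*

*(ii) If $\tau\le C\ell$ and $\mathcal L(\alpha,\tau,r)\ge\max\mathcal L-1$, then $\sum_{k\in\mathcal S}P_k\le Cq\ell$.*

From now on we assume a narrow kernel whenever the prior is stick-breaking. For a nonempty column, put $e_k=1$ if the kernel is narrow and $e_k=\min(m_k,1)$ otherwise. Let $\kappa=\sum_ke_k$ be the effective number of columns, and let $\beta=(1+\alpha_+)/2$.

**Proposition 1.** *(Reduced solution) For large $N$ there is a pair $(\tau,r)$ with the following properties.*

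*(a) Every column is supported in a ball of radius $Ch$.*

*(b) With at most one exception, every nonempty column is regular. This means that $m_k\ge\ell^{-5}$, that $P_k\ge c\ell e_k$, and, for BFRY-VB, that $m_k\ge\beta$.*

*(c) $\mathcal L(\hat\alpha,\tau,r)\ge\max\mathcal L-\Delta$ with $\Delta=C(\kappa+\ell)$. For a narrow kernel one can take $\Delta=1$, there is no exceptional column, and up to relabeling the masses differ from those of $\hat r$ by at most $1$.*

*(d) For BFRY, $c\ell\le\tau\le C\ell$, $Ke^{-\tau}\le C\kappa\ell$ and $\kappa\le k_0\ell^C$. For stick-breaking, the nonempty columns are the first $\kappa$.*

### 3.3 The two regimes

The next two lemmas describe the reduced solution for any of the four objectives. Put $\Lambda=\sum_k\log(1+m_k)$.

**Lemma 3.** *If $\lambda\to\infty$, then $(\kappa+\ell)/\Lambda\to0$ in probability.*

*Proof.* Let $J$ be the least number of balls of radius $h$ that cover the data.

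*Step 1: there are few small columns.* Fix $A>1$ and a small constant $\epsilon>0$. By (a), the means $\bar x_k$ of the regular columns with $m_k\le A$ can be covered by $C_AJ$ balls of radius $h\sqrt{\epsilon/A}$, centered at such means. Merge the columns belonging to each ball at its center.

By (F2), each old column loses at most $\epsilon\ell e_k/2$ in Fit, and by (b) it saves $P_k\ge c\ell e_k$. Each new column costs at most $C\ell$. The net gain cannot exceed $\Delta$, so

$$\sum_{m_k\le A}e_k\le C_AJ+C\kappa/\ell.$$

At most $\Lambda/\log A$ columns have mass above $A$. Hence, for large $N$,

$$\kappa\le C_AJ+2\Lambda/\log A. \tag{9}$$

*Step 2: $\Lambda/J\to\infty$.* Let $\varrho=\sqrt{\log\lambda}$. Then $\varrho\to\infty$, and $\varrho\ge ch$ because $h\ge1$ implies $\varrho^2\ge\alpha_0\ell$. The expected number of observed centers outside the ball of radius $2\varrho$ is at most $CN^{\alpha_0}e^{-\varrho^2}=Ch^{-d}$. Thus $J\le C(\varrho/h)^d$ with high probability.

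Choose at least $c(\varrho/h)^d$ points in the ball of radius $\varrho/2$, separated by a large constant multiple of $h$. Surround each by a ball of radius $\min(h,1)$. Each of these balls has $H$-mass at least $c\min(h,1)^d\lambda^{-1/2}$.

For fixed $t$, (1) provides $c_tN^{\alpha_0}$ true clusters of size at least $t$, with i.i.d. centers. Since $N^{\alpha_0}\min(h,1)^d\lambda^{-1/2}\to\infty$, with high probability at least half the balls contain such a center. By (a), clusters in different balls meet disjoint sets of columns. Each of these sets has mass at least $t$, so it contributes at least $\log(1+t)$ to $\Lambda$. Therefore $\Lambda\ge cJ\log(1+t)$, where $c$ does not depend on $t$.

*Step 3: $\Lambda/\ell\to\infty$.* Put

$$G_0=\sum_jp_j\delta_{\omega_j},\qquad G_N=\sum_j\frac{n_j}N\delta_{\omega_j},\qquad \hat G=\sum_k\frac{m_k}N\delta_{\mu_k}.$$

By (F3), $G_N$ yields an assignment with $k_0$ columns. With $\tau=\log K$, its penalties total at most $Ck_0\ell$. Comparing it with the reduced solution gives

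$$\mathrm{Fit}(r,\mu)\ge\sum_n\log\{Nf_{G_N}(X_n)\}-o(N). \tag{10}$$

We claim that $\hat G\to G_0$ weakly, in probability.

Suppose first that $\sigma\to0$. The left side of (10) is at most

$$N\log\{N\phi_\sigma(0)\}-\sum_{n,k}r_{nk}|X_n-\mu_k|^2/(2\sigma^2).$$

The sum on the right is at least $N\log\{N\phi_\sigma(0)\}-\sum_n(|\varepsilon_n|^2/2-\log p_{Z_n})$. As $(p_j)$ has finite entropy, $N^{-1}\sum_{n,k} r_{nk}|X_n-\mu_k|^2=O_P(\sigma^2)$. The empirical law of the data tends to $G_0$, so the claim follows.

Suppose next that $\sigma$ is constant, and condition on $G_0$. Keeping finitely many atoms of $G_N$ and using monotone convergence gives $N^{-1}\sum_n\log f_{G_N}(X_n)\ge\int f_{G_0}\log f_{G_0}-o_P(1)$. By (10) and (F3), the average log likelihood of $\hat G$ is then at least that of $G_0$, minus $o_P(1)$. Wald's theorem [18, Theorem 5.14] says that such estimators are consistent if the parameter space is compact, the log likelihood is upper semicontinuous and bounded above, and its expectation has a unique maximizer. These conditions hold for subprobability mixing measures with the vague topology. This proves the claim.

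Finally, fix $t$ disjoint open balls of positive $G_0$-mass. The columns located in each have total mass of order $N$, so $\Lambda\ge t\ell(1-o_P(1))$. Since $t$ is arbitrary, $\Lambda/\ell\to\infty$. Step 2 and (9), with $A$ arbitrary, complete the proof. $\square$

**Lemma 4.** *If $\lambda\to0$, the nonempty columns are exactly the indicators of the true clusters, apart from a set of columns with $\sum\log(e+m_k)=o_P(k_0)$ and a set of true clusters with $\sum\log(e+n_j)=o_P(k_0)$.*

*Proof.* Join two true clusters if their centers are within a large constant multiple of $h$. By (a), each column lies in one connected component. Let $t_j$ be the number of clusters in the component of $j$, and put

$$Y_j=1+\log n_j+\max_{n:Z_n=j}|\varepsilon_n|^2.$$

Consider a component with $t$ clusters, and let $Y$ be its largest $Y_j$. By Lemma 2(ii) and (b), it has at most $Ct(Y+\log t)^d$ columns. Their total $\sum\log(e+m_k)$ is therefore at most $C(tY)^{d+2}$.

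Given the labels $Z$, counting trees on $s\ge2$ vertices gives

$$\Pr(t_j\ge s\mid Z)\le\binom{k_0}{s-1}s^{s-2}(Ch^d)^{s-1}\le(C\lambda)^{s-1}.$$

Given $Z$, the variables $t_j$ and $Y_j$ are independent, and $\mathbb E[Y_j^p\mid Z]\le C_p(1+\log n_j)^p$. Call $j$ *good* if $t_j=1$ and $Y_j\le A$. By (2),

$$\sum_{j\text{ not good}}(t_jY_j)^{d+2}\le\sum_{t_j>1}(t_jY_j)^{d+2}+\frac1A\sum_jY_j^{d+3}=o_P(k_0)+\frac{O_P(k_0)}A.$$

Since $A$ is arbitrary, it remains to show that a good cluster has exactly one column.

Suppose it has $q\ge2$ columns, and merge them at the location $\mu_k$ of one of them. This does not increase $\sum_k|\mu_k|^2$. We have $|\mu_k-\bar x_k|\le C\sigma^2\ell^6\le\sigma$, and the cluster has diameter at most $2\sigma\sqrt A$. By (F1) and (F2), the objective rises by at least

$$(q-1)d\log(1/\sigma)-Cq\log\ell-C_A.$$

For large $N$ this exceeds $1$, contradicting (c). $\square$

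### 3.4 The threshold for finite-dimensional BFRY priors

**Theorem 1.** *For the BFRY prior, with either VB or CVB:*

*(i) if $\lambda\to0$, then $\hat\alpha\to\alpha_0$ in probability;*

*(ii) if $\lambda\to\infty$, then $\hat\alpha\to\alpha_-$ in probability. In particular, this holds for every fixed bandwidth.*

*Proof.* Fix the reduced solution and put $f(\alpha)=\mathcal L(\alpha,\tau,r)$, so that $f(\hat\alpha)\ge\max f-\Delta$. Then

$$f'(\alpha)=\sum_k\mathbb E_rs_\alpha(M_k)+K\partial_\alpha\log F(0),\qquad s_\alpha(m)=\partial_\alpha\{\log(1-\alpha)_m-\pi(m)\}.$$

By (3) and (d), the last term of $f'$ is $O(K\tau e^{-\tau/\alpha_+})=o(\kappa)$. We have $s_\alpha(0)=0$, and $|s_\alpha(m)|\le C\ell$ for $m<\beta$. By (5), uniformly in $m\ge\beta$,

$$s_\alpha(m)=1/\alpha-\psi(m-\alpha)+\psi(1-\alpha)+o(1). \tag{11}$$

For every regular column, $M_k=0$ or $M_k\ge\beta$.

(i) The right side of (11) is $O(\log(e+m))$. Lemma 4, (1) and (2) show that $f'/k_0\to D_{\rm B}$ uniformly, in probability. Since $\Delta=1$, Lemma 1 gives $\hat\alpha\to\alpha_0$.

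(ii) The right side of (11) is at most $C-\log(1+m)$. By (F1), $f'\le-\Lambda+C(\kappa+\ell)$ throughout $[\alpha_-,\alpha_+]$. Hence

$$(\hat\alpha-\alpha_-)\{\Lambda-C(\kappa+\ell)\}\le f(\alpha_-)-f(\hat\alpha)\le C(\kappa+\ell).$$

Lemma 3 finishes the proof. $\square$

### 3.5 Variational Bayes for stick-breaking priors

**Theorem 2.** *For the stick-breaking prior and a narrow kernel, with either VB or CVB:*

*(i) if $\lambda\to0$, then $\hat\alpha\to\max(\alpha_-,\alpha_*)<\alpha_0$ in probability;*

*(ii) if $\lambda\to\infty$, then $\hat\alpha\to\alpha_-$ in probability.*

*Proof.* For the reduced solution,

$$-\partial_\alpha B(M)=\sum_{k\le\kappa}\frac{(k-1)M_{\ge k}}{b_k(b_k+M_{\ge k})}, \tag{12}$$

and every term lies in $[0,1/\alpha]$. Also $\partial_\alpha\log(1-\alpha)_m\le-\log(1+m)$. Thus $\partial_\alpha\mathcal L\le-\Lambda+C\kappa$, and (ii) follows as in Theorem 1.

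For (i), let $Y\ge0$ have mean $y$ and variance at most $y$. For $b>0$,

$$0\le\log(b+y)-\mathbb E\log(b+Y)\le\mathbb E\frac{b+y}{b+Y}-1=\mathbb E\frac{(Y-y)^2}{(b+Y)(b+y)}\le\frac1b.$$

Taking $Y=M_{\ge k}$ gives $B(m)-C\ell\le\mathbb E_rB(M)\le B(m)$ for every ordering of the columns. The decreasing order $m^\downarrow$ minimizes $B(m)$. Therefore $\hat\alpha$ maximizes, to within $C\ell$,

$$f^\downarrow(\alpha)=\sum_k\mathbb E_r\log(1-\alpha)_{M_k}-B(m^\downarrow).$$

By Lemma 4, for fixed $t\in(0,1)$ the tail sum $m^\downarrow_{\ge\lceil tk_0\rceil}$ lies between two sums of the $(1-t+o_P(1))k_0$ smallest true sizes. Divided by $k_0$, it therefore tends to $T(t)$. Bounded convergence in (12), together with Lemma 4, (1) and (2), gives $(f^\downarrow)'/k_0\to D_{\rm S}$ uniformly, in probability. Now apply Lemma 1. $\square$

### 3.6 Comparison with the exact posterior

The failure in Theorem 1(ii) is caused by the variational approximation. We verify this with Doob's martingale argument [19].

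**Proposition 2.** *Draw $\alpha_0$ from a prior on $[\alpha_-,\alpha_+]$, and draw the mixing measure from the Pitman–Yor process with parameters $(\alpha_0,\theta)$, $\theta\ge0$, and base measure $H$. For every bounded sequence $\sigma_N$, the exact posterior of $\alpha$ concentrates at $\alpha_0$, in probability. For $\theta=0$, the same holds for the exact posterior under the BFRY prior if $K\ge N^{1+2/(1-\alpha_+)}$.*

*Proof.* Add independent noise to the data so that the bandwidth becomes the constant $\sup_N\sigma_N$. An infinite noisy sample determines the mixing measure, and hence $\alpha_0$. By martingale convergence, the conditional mean of $\alpha_0$ given $N$ noisy observations converges to $\alpha_0$ in $L^2$. The expected posterior variance given the original data is no larger than this mean squared error. This proves the first claim.

A partition with block sizes $n_1,\dots,n_k$ has probability $\alpha^{k-1}\Gamma(k)\prod_j(1-\alpha)_{n_j-1}/\Gamma(N)$ when $\theta=0$. Under the BFRY prior its probability is

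$$\frac{K!}{(K-k)!\,\Gamma(N)}\int_0^\infty F(0)^{K-k}\prod_jF(n_j)\frac{du}u.$$

For $y=u^\alpha\le1$, (3) gives $F(0)\ge1-y$ and $F(n)\ge\alpha y(1-\alpha)_{n-1}(1-y^{1-\alpha})$. With $Y\sim\mathrm{Beta}(k,K-k+1)$, the ratio of the BFRY probability to the stable one is therefore at least

$$\mathbb E(1-Y^{1-\alpha})^k\ge1-N(N/K)^{1-\alpha}\ge1-1/N.$$

The two joint laws of $(\alpha,X_1,\dots,X_N)$ are thus within $1/N$ in total variation. The estimator above is consistent under the BFRY law too. The BFRY posterior therefore concentrates under that law, and hence under the true one. $\square$

### 3.7 Recovering the exponent from the fitted masses

For narrow kernels the large fitted clusters follow the correct power law, even when $\hat\alpha$ collapses.

**Theorem 3.** *Take any of the four objectives and a narrow kernel. Let $t=\lceil N^\epsilon\rceil$, where $0<\epsilon<\alpha_0$ and $th^d\to0$. Let $\hat m_{(t)}$ be the $t$th largest column mass of $\hat r$. Then*

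$$\tilde\alpha:=\frac{\log t}{\log(N/\hat m_{(t)})}=\alpha_0+O_P\Big(\frac{\log\log N}{\log N}\Big).$$

Any positive $\epsilon<\min(\alpha_-,\delta)$ is admissible, and there is no condition on $\lambda$.

*Proof.* By (c), we may use the reduced solution. By (a), (b) and Lemma 2(ii), each true cluster meets at most $C\ell^d$ columns.

With high probability, the first $2t$ true clusters all have size at least $cNt^{-1/\alpha_0}$, by Chernoff's bound. Since $th^d\to0$, with high probability at least $t$ of them are so far apart that no two share a column. Thus $\hat m_{(t)}\ge cNt^{-1/\alpha_0}\ell^{-d}$.

Conversely, subadditivity of $\min(\cdot,y)$ and (2) give

$$\#\{k:m_k\ge y\}\le\frac1y\sum_k\min(m_k,y)\le\frac{C\ell^d}y\sum_j\min(n_j,y)=O_P\big(\ell^d(N/y)^{\alpha_0}\big).$$

For $y=N(\ell^{d+1}/t)^{1/\alpha_0}$, this is less than $t$ with high probability. Hence $\log(N/\hat m_{(t)})=\alpha_0^{-1}\log t+O_P(\log\ell)$. $\square$

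## 4 Conclusion

We have located the threshold at which variational Bayes with BFRY priors stops learning a power law. Once true clusters crowd together at the scale $\sigma\sqrt{\log N}$, the optimum merges the small ones and interprets their absence as evidence for a small exponent. Collapsing the weights does not move the threshold, and stick-breaking is biased even before it is reached. For narrow kernels, the exponent can still be read from the fitted masses.

The results concern global maximizers and Gaussian location kernels, so they do not by themselves explain the multinomial experiments of [5]. The critical window $\lambda\asymp1$, stick-breaking with a fixed bandwidth, and variational families that sum out the labels exactly remain open.

# Supplementary Material

## A Proofs of (F1)–(F3)

**(F1).** Uniformly in $x\ge0$, Stirling's formula gives

$$\log(1-\alpha)_x=x\log x-x+(\tfrac12-\alpha)\log(1+x)+O(1),\qquad |\log(1-\alpha)_x|\le C(x+x^2).$$

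Since $\mathbb E_rM_k^2\le m_k+m_k^2$, Jensen's inequality gives $m_k\log m_k\le\mathbb E_r[M_k\log M_k]\le m_k\log(1+m_k)$. Consequently,

$$|\gamma_k|\le\tfrac12\log m_k+C\quad(m_k\ge1),\qquad \gamma_k=m_k\log(1/m_k)+O(m_k)\quad(m_k\le1). \tag{13}$$

With (4), this proves the bounds on $O_k$ and $P_k$. The last assertion needs proof only for CVB with $m_k\ge1$. There it follows from Jensen's inequality and

$$\mathbb E_r(1+M_k)^{-1}=\int_0^1\prod_n(1-tr_{nk})\,dt\le1/m_k.$$

**(F2).** The function $\pi$ is subadditive, and merging into the smallest label increases no tail sum $M_{\ge k}$. So $B(M)$ does not increase for any realization of the labels. The contribution of column $k$ to Fit is quadratic in its location, with maximum at $\bar x_k$. Moving the location to $\nu$ therefore costs at most $m_k|\nu-\bar x_k|^2/(2\sigma^2)$. Once the locations agree, merging does not lower Fit, by the log-sum inequality.

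**(F3).** The upper bound is Jensen's inequality in each row. Conversely, for $G=\sum_iv_i\delta_{\nu_i}$ take $r'_{ni}=a_nv_i\phi_\sigma(X_n-\nu_i)/f_G(X_n)$. These columns contribute $\Phi(G)+\sum_im_i'\log\{m_i'/(mv_i)\}\ge\Phi(G)$. $\square$

## B Proof of Lemma 2

We use the moment-matching technique of Ghosal and van der Vaart [20]. Let $G$ be the normalized mixing measure of the columns in $\mathcal S$, and let $y_1,\dots,y_t$ be the given data points.

By Fourier inversion, directional derivatives of $\phi_\sigma$ of even order $D$ are bounded by $\phi_\sigma(0)\sigma^{-D}\sqrt{D!}$. On the ball of radius $R\sigma$ about $y_i$, every mixture density thus differs from its Taylor polynomial of degree $D-1$ by at most

$$\phi_\sigma(0)(eR^2/D)^{D/2}\le\phi_\sigma(0)e^{-R^2/2}/(4n^2),$$

for a suitable even $D\le C(R^2+\log2n)$.

By Carathéodory's theorem, some $G'$ supported on at most $tD^d+1$ atoms of $G$ has the same Taylor polynomials at all the $y_i$. Put

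$$G''=\Big(1-\frac1{2n}\Big)G'+\frac1{2nt}\sum_i\delta_{y_i}.$$

On the balls, the second term contributes at least $\phi_\sigma(0)e^{-R^2/2}/(2n^2)$ to the density. Hence $f_{G''}\ge(1-\frac1{2n})f_G$ there, and $\Phi(G'')\ge\Phi(G)-1$. By (F3), this proves (i) with $q=tD^d+t+1$.

Part (ii) follows from (F1) if $|\mathcal S|<q$. Otherwise make the replacement in (i). The new columns cost at most $Cq\ell$, so it suffices to show that $B_0$ rises by at most $Cq\ell$.

For BFRY, $B_0$ is unchanged. For stick-breaking, first merge $\mathcal S$ and move the empty labels to the end. Neither operation increases $B$. Then split off the new columns one at a time, inserting each directly after its parent. An insertion adds one term of size at most $\log(1+N/\theta)$, and pairs the later tail sums with larger $b_k$. This holds for every realization of the labels, so it also covers CVB. $\square$

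## C Proof of Proposition 1

We compare the maximizer with assignments obtained by creating and merging columns. Such moves are used algorithmically in [21]. In Steps 1–4 we omit the hats on the maximizer.

**Step 1: an upper bound on $\tau$.** Let $I(x)=\int_0^\tau e^{(x-1)y}dy$. From (3), $\partial_\tau\pi(m)=1/I(0)-1/I(m/\alpha)$. For $\tau\ge1$ we have $\frac12\le I(0)\le1$ and $I(x)\ge I(0)+cx$. Hence

$$c\min(m,1)\le\partial_\tau\pi(m)\le2. \tag{14}$$

Also $\sum_k\min(M_k,1)\ge1$ and $0\le\partial_\tau\log F(0)\le1/(e^\tau-1)$. For every assignment, $\mathcal L$ is therefore decreasing in $\tau\ge\log K+C$. It tends to $-\infty$ as $\tau\to0$. So maximizers exist, and the optimal $\tau$ for any assignment is at most $C\ell$.

**Step 2: a lower bound on $\tau$, and a light column.** Consider BFRY, and let $\mathsf P$ be the mixed Poisson law $\mathsf P(n)=F(n)/n!$. The function $\log F$ is convex, and $M_k$ is dominated in convex order by $\mathrm{Poi}(m_k)$. Hence

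$$\mathbb E_r\log F(M_k)-m_k\log m_k+m_k\le-\mathrm{KL}(\mathrm{Poi}(m_k)\,\|\,\mathsf P).$$

Put $p=1-F(0)\ge ce^{-\tau}$. If $m_k\le p/4$, the Hellinger bound for the event $\{n\ge1\}$ shows that the divergence is at least $p/4$. If $m_k>p/4$, then $\log(1+m_k/\sigma^2)\ge cp$. So every column of every assignment satisfies

$$P_k-\log F(0)\ge\tfrac d4\log(1+m_k/\sigma^2)+ce^{-\tau}. \tag{15}$$

Apply Lemma 2(i) to all the columns, with $t=k_0$, $n=N$ and $R=C\sqrt\ell$. Then set $\tau=\log K$, where $B_0\le2$. Comparing this competitor with the maximizer and using (15) gives

$$Ke^{-\tau}+\sum_k\min(m_k,1)\le Ck_0\ell^{d+1}. \tag{16}$$

Since $K\ge N^{\alpha_0+\delta}$, we have $\tau\ge c\ell$, and some column has mass at most $1/2$.

Such a column also exists for stick-breaking. Otherwise (F1) would give $\sum_kP_k\ge cK\ell$, contradicting Lemma 2(ii).

**Step 3: localization.** We show that

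$$r_{nk}\le N^Ce^{-c_{nk}},\qquad c_{nk}=\frac{|X_n-\mu_k|^2}{2\sigma^2}+\frac d{2(m_k+\sigma^2)}. \tag{17}$$

Freeze the factors $q(V_k)=\mathcal N(\mu_k,\sigma^2I_d/(m_k+\sigma^2))$, and with them the numbers $c_{nk}$. Then $r$ maximizes

$$\Psi(r)=W-\sum_{n,k}r_{nk}(c_{nk}+\log r_{nk}).$$

The partial derivatives of $\sum_k\log(1-\alpha)_{m_k}-B(m)$ are $O(\ell)$, by Step 1, (4) and $\sum_{k\le K}1/b_k\le C\ell$. Thus $W$ is $C\ell$-Lipschitz for the norm $\sum_{n,k}|r_{nk}|$. For CVB this follows by coupling the labels. Optimality now forces every $r_{nk}$ to be positive, and

$$c_{nk}+\log r_{nk}=y_n+O(\ell) \tag{18}$$

for numbers $y_n$ that do not depend on $k$. It suffices to prove $y_n\le C\ell$.

Take a column $j$ of mass at most $1/2$. Set it to zero and renormalize the rows. By (18), this lowers $\Psi$ by at most $C\ell$. The cost $\sum_kr_{nk}(c_{nk}+\log r_{nk})$ of row $n$ is still at least $y_n-C\ell$.

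Now assign row $n$ wholly to column $j$, and optimize $q(V_j)$. This changes $W$ by $O(\ell)$. It replaces the cost of row $n$, together with the nonnegative term $\mathrm{KL}(q(V_j)\|H)$, by

$$\log\phi_\sigma(0)-\log\int\phi_\sigma(X_n-v)H(dv)\le C\ell.$$

The objective cannot have increased overall, so $y_n\le C\ell$.

**Step 4: fractional columns in BFRY-VB.** Let $\beta'=(1+\beta)/2$. We show that no mass lies in $[\ell^{-4},\beta']$.

Let $\rho$ be a column of mass $m\le\beta'$. Freeze $q(U)$ and the factors $q(s_j),q(V_j)$ of the other columns, and optimize their assignments given $\rho$. By (3) and (8), $\rho$ maximizes over $[0,1]^N$ a function

$$\Theta(\rho)=\Xi(\rho)-\chi(m)+\sum_n\mathrm{Ent}(\rho_n),\qquad \chi(m)=\pi(m)+\tfrac d2\log(1+m/\sigma^2).$$

Here $\Xi$ is convex, $\Xi(0)=0$, and Ent is the binary entropy.

Since $\Theta(0)=0$, we have $\Theta(\rho/m)\le\Theta(\rho)\le\Theta(\rho)/m$. Convexity gives $\Xi(\rho/m)\ge\Xi(\rho)/m$. Using $x\log(1/x)\le\mathrm{Ent}(x)\le x\log(e/x)$, we obtain

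$$\log(e/m)\ge\frac{\chi(m)}m-\chi(1)\ge\frac{\pi(\beta')}{\beta'}-\pi(1)\ge c\ell.$$

The second inequality is concavity. The third holds because $\pi=\tau+O(1)$ on $[\beta,1]$, by (5). Hence $m\le eN^{-c}<\ell^{-4}$.

**Step 5: construction.** Call a column of $\hat r$ *tiny* if its mass is at most $\ell^{-4}$.

First, move every entry with $c_{nk}\ge C_1\ell$ to the largest entry in its row. For a large constant $C_1$, (17) shows that each moved entry is at most $(NK)^{-4}$. So $\Psi$, and hence $\mathcal L$, falls by at most $1$, and the masses change by at most $N^{-3}$. Column $k$ is now supported within $Ch$ of its original location $\mu_k$. If $\sigma\le1/\ell$, and in particular if the kernel is narrow, tiny columns have $c_{nk}\ge c\ell^2$ and are now empty.

Suppose instead that $\sigma>1/\ell$, so the prior is BFRY. A tiny column has $|\mu_k|\le C\ell^{-7/2}/\sigma^2\le Ch$, so it is supported within $Ch$ of the origin. In (8), resetting its location to zero costs

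$$\frac{|\sum_nr_{nk}X_n|^2}{2\sigma^2(m_k+\sigma^2)}\le\frac{C\ell m_k^2}{\sigma^4}\le\frac d4\log\Big(1+\frac{m_k}{\sigma^2}\Big).$$

Reset all these locations and merge the tiny columns into one exceptional column, whose penalty is at most $C\ell$.

Next, increase $\tau$ by a constant so large that the new $-\log F(0)$ is below the term $ce^{-\hat\tau}$ in (15). By (15), the old cost of each tiny column covers both the resetting of its location and its new term $-\log F(0)$. For every other column, $-\log F(0)$ decreases, and $P_k$ rises by at most $C\Pr(M_k>0)\le Ce_k$, by (14) and Step 4. The total loss is at most $C(\kappa+\ell)$.

Finally, whatever the bandwidth, optimize $\tau$ for BFRY, or move the empty labels to the end for stick-breaking. This cannot lower $\mathcal L$. We have proved (a), (c), the bounds on masses in (b), and (d) for stick-breaking.

For BFRY, (16) gives $\kappa\le k_0\ell^C$. At $\tau=\log K$, (4) gives $\mathbb E_rB(M)\le C\kappa\ell$, while for every $\tau$ we have $B\ge cKe^{-\tau}$. The optimal $\tau$ therefore satisfies $Ke^{-\tau}\le C\kappa\ell$. With Step 1, this proves (d).

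It remains to check that the nonexceptional columns satisfy $P_k\ge c\ell e_k$. For a narrow kernel this follows from (F1). Otherwise, concavity of $\pi$ gives

$$\mathbb E_r\pi(M_k)\ge\pi(1)\,\mathbb E_r\min(M_k,1)\ge c\ell e_k,$$

while (13) and $m_k\ge\ell^{-5}$ give $O_k\ge-Ce_k\log\ell$. $\square$
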